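# The Minimax Value of Concavity in Kernel Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In dosing and pricing problems, the mean reward is often concave in a scalar action and smooth in a $d$-dimensional context. Li and Laber (2026) asked what this concavity is worth when the reward is a fixed element of a reproducing kernel Hilbert space (RKHS). We determine the answer for Matérn kernels. For every smoothness $\nu\ge 1/2$ and every $d$, the minimax regret over $T$ rounds is

$$
T^{\frac{2\nu+3D}{4\nu+4D}+o(1)},\qquad D=d+\max\Big\{0,\;1-\frac{4}{2\nu+d}\Big\}.
$$

This is polynomially smaller than the minimax regret without concavity. Below a smoothness threshold, a concave action adds nothing to the effective dimension $D$. Above it, the action adds a fraction of a dimension. We also obtain the exact exponent for Hölder rewards. The upper bounds hold for adversarial contexts and are attained in time polynomial in $T$. The lower bounds hold for uniform contexts. The main tool is a covering theorem for the graph of the optimal action that requires no lower bound on curvature.

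## 1 INTRODUCTION

A contextual bandit algorithm observes a context, selects an action, and sees a noisy reward for that action alone. When actions and contexts are continuous, learning requires structure. Smoothness, usually expressed through a kernel, is the standard choice (Krause and Ong, 2011; Valko et al., 2013). Many applications offer a shape constraint as well: for a given patient or customer, the reward is concave in the dose or price.

Li and Laber (2026) built this constraint into a Gaussian process (GP) bandit and observed large reductions in regret. Their Bayesian guarantee has the same order as that of GP-UCB, and they expect the benefit in their model to fade as the horizon grows. They leave open the frequentist problem, in which the reward belongs to an RKHS, and note that solving it would quantify the advantage of concavity.

Two answers are plausible. Concave bandits without contexts have regret of order $\sqrt T$, so one might expect only the $d$ context dimensions to matter. On the other hand, the optimal action moves with the context, so one might have to learn the reward in all $d+1$ dimensions.

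This paper shows that the first answer is correct for rough rewards and that neither is correct for smooth ones. To see why, consider rewards with $s>2$ bounded derivatives. At accuracy $\varepsilon$, such a reward has a bounded number of parameters on each cube of side $h=\varepsilon^{1/s}$. These parameters can be varied without breaking concavity if the background curvature is at least of order $\varepsilon/h^2=h^{s-2}$. With curvature this weak, smoothness allows the optimal action to sweep across the action space whenever the context moves by $h^{1-2/s}$. Its graph then passes through $h^{-d-(1-2/s)}$ cubes, each of which poses a separate learning problem.

Our main technical result says that no concave reward is substantially harder than this one. We prove it under an integrated form of smoothness that includes the Matérn RKHS. The reward may have flat regions, boundary optima and a discontinuous optimal action. We then turn the result into an algorithm and prove a matching lower bound.

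## 2 BACKGROUND

### 2.1 Concave Contextual Bandit

In round $t\le T$, a context $x_t\in[0,1]^d$ is revealed. It may depend on the history in any way. The learner selects $a_t\in[0,1]$ and observes $y_t=f(a_t,x_t)+\xi_t$, where the $\xi_t$ are independent $N(0,1)$ variables. The function $f(\cdot,x)$ is concave for every $x$.

Fix a maximizer $a^*(x)$ of $f(\cdot,x)$. The gap and the expected regret are

$$
\Delta(a,x)=f(a^*(x),x)-f(a,x),\qquad R_T=\mathbb E\sum_{t=1}^T\Delta(a_t,x_t).
$$

The minimax regret $R_T^*$ is the infimum over algorithms of the supremum of $R_T$ over rewards in the class and rules for choosing contexts.

### 2.2 Matérn and Hölder Rewards

We study two classes on $[0,1]^{1+d}$, each described by a smoothness $s$ and an integrability index $p$.

* **Matérn.** The reward lies in the unit ball of the RKHS of a Matérn kernel with smoothness $\nu$, unit variance and fixed length-scale. This RKHS is the Sobolev space $H^s$ with $s=\nu+(d+1)/2$, up to equivalence of norms (Kanagawa et al., 2018). We set $p=2$.
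* **Hölder.** All derivatives of order at most $\lceil s\rceil-1$ are bounded by one. Those of the top order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant one. We set $p=\infty$.

In both cases $|f|\le1$, so $0\le\Delta\le2$. Define

$$
\tau=s-\frac1p,\qquad q=\max\Big\{0,1-\frac2\tau\Big\},\qquad \beta=\frac{d+q}{\tau+q/p}. \tag{1}
$$

Here $\tau$ is the smoothness of $f(a,\cdot)$ for a fixed action. For Matérn kernels, $\tau=\nu+d/2$.

The constants $c,C$, those hidden in $\lesssim$ and $\asymp$, and all $o(1)$ terms depend on the class but not on $f$.

### 2.3 Local Polynomial Approximation

All polynomials have degree at most $r=\lceil s\rceil$. Dyadic intervals and cubes are closed. A *pair of shape $(w,\lambda)$* consists of a dyadic interval $J\subset[0,1]$ of length $w$ and a dyadic cube $Q\subset[0,1]^d$ of side $\lambda$.

For a pair $(I,Q)$ of shape $(\lambda,\lambda)$, let $I^+$ be the set of actions within $100\lambda$ of $I$. Let $e(I,Q)$ be the uniform distance from $f$ to the polynomials on $I^+\times Q$. Smoothness enters our upper bound through the inequality

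$$
\sum_{(I,Q)\text{ of shape }(\lambda,\lambda)} e(I,Q)^p\lesssim\lambda^{\tau p-d}. \tag{2}
$$

For Matérn rewards, the Bramble–Hilbert lemma (Dupont and Scott, 1980) and the Sobolev embedding give $e(I,Q)\lesssim\lambda^{\nu}|f|_{H^s(I^+\times Q)}$. These boxes have bounded overlap, so (2) holds with $p=2$.

For Hölder rewards, Taylor's theorem gives $e(I,Q)\lesssim\lambda^s$. Thus (2) holds for every finite $p$, with $\tau=s-1/p$. We therefore prove the covering bounds for finite $p\ge2$ with $\tau p>d$, and let $p\to\infty$ in the Hölder case.

Now let $(J,Q)$ have any shape $(w,\lambda)$. Among the dyadic intervals $I$ of length $\lambda$ with $|I\cap J|>0$, choose one that minimizes $e(I,Q)$. Call the minimum $e(J,Q)$, and let $a(J,Q)$ be the left endpoint of $I\cap J$. Then $f(a(J,Q),\cdot)$ is within $e(J,Q)$ of a polynomial on $Q$. Since $w\,e(J,Q)^p\le\sum_I|I\cap J|\,e(I,Q)^p$, inequality (2) gives

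$$
\#\{(J,Q)\text{ of shape }(w,\lambda):e(J,Q)>\delta\}\lesssim\frac{\lambda^{\tau p-d+1}}{w\,\delta^p}. \tag{3}
$$

## 3 Related Work

The closest minimax result is due to Akhavan et al. (2024). For convex losses with vector actions that are $\gamma$-Hölder in the context, with $\gamma\le1$, they prove that the regret has order $T^{(d+\gamma)/(d+2\gamma)}$ up to logarithms. Their method runs a separate algorithm in each context cell and does not exploit higher smoothness. Fan et al. (2026) obtain sharp rates under higher smoothness in a single-index pricing model. They assume uniform quadratic growth around an interior optimum, which makes the optimal price smooth. Our hard instances have curvature tending to zero.

Without shape constraints, kernel contextual bandits are usually analyzed through the information gain (Krause and Ong, 2011; Valko et al., 2013). Hu and Simchi-Levi (2026) determine sharper minimax exponents for reinforcement learning with Sobolev kernels, also without shape constraints.

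The strongest bound that we can assemble for our problem from existing results uses the reduction of Foster et al. (2021). Combined with the exploration result of Lattimore (2020) and online Sobolev regression (Zadorozhnyi et al., 2021), it yields the exponent in the abstract with $D=d+1$. Our exponent is strictly smaller for all $\nu\ge1/2$ and all $d$.

Our algorithm combines the specialist updates of Freund et al. (1997) with the one-dimensional kernel of Bubeck et al. (2017). Certifying near-optimality from a few function values follows Agarwal et al. (2011). The covering argument uses adaptive partitions (Birman and Solomjak, 1967), barycentric spanners (Awerbuch and Kleinberg, 2008), and Yomdin's idea of applying real algebraic geometry to local polynomial approximations (Yomdin and Comte, 2004). The square-root factor in Lemma 4 is a local relative of the $\varepsilon^{-1/2}$ bound on solution paths of Giesen et al. (2012). To our knowledge, the covering theorem, its matching construction and the resulting exponents are new.

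## 4 CONCAVE SPECIALIST CONTEXTUAL BANDIT

### 4.1 Reward Model

We represent the reward by many local models. Set $\varepsilon=T^{-1/(2+\beta)}$. Let $L=T^{O(1)}$ be a sufficiently large power of two, and let $G=\{0,1/L,\dots,1\}$. A *specialist* consists of

* a dyadic cube $Q\subset[0,1]^d$ of side at least $1/L$;
* a set $E\subset G$ that is a union of at most five disjoint grid intervals, possibly single points;
* for each of these intervals, a polynomial in $(a,x)$ with coefficients in $L^{-1}\mathbb Z\cap[-L,L]$.

These data define a model $\hat f$ on $E\times Q$. The set $\mathcal S$ of all specialists does not depend on $f$, and $|\mathcal S|=T^{O(1)}$.

### 4.2 Incorporating Concavity Information

Concavity allows a local model to certify that an action is nearly optimal over all of $[0,1]$. Let $J$ be a dyadic interval of length $w\ge1/L$ with $J\pm2w\subset[0,1]$. Call $i\in\{-100,-2,0,2,100\}$ *admissible* if $J+iw\subset[0,1]$.

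A *certificate on $J$* is a choice of grid actions $a_i\in J+iw$ for the admissible $i$. It *passes* at $x$ if

$$
\hat f(a_0,x)-\hat f(a_{\pm2},x)\le3\varepsilon,\qquad \hat f(a_0,x)-\hat f(a_{\pm100},x)>2\varepsilon,
$$

where conditions with inadmissible indices are omitted. The following lemma is proved in Appendix A.

**Lemma 1.** *Fix $x$, and consider certificates and models with $|\hat f(a_i,x)-f(a_i,x)|\le\varepsilon$ for all admissible $i$.*

*(i) If a certificate passes, then $|a_0-a^*(x)|\le101w$ and $\Delta(a_0,x)\le505\varepsilon$.*

*(ii) Let $S=\{a:\Delta(a,x)\le\varepsilon\}$. There is a dyadic interval $J(x)\subset S$, of length $w>|S|/12\ge\varepsilon/24$, on which every certificate passes.*

A specialist is *awake* at $x$ if $x\in Q$ and some certificate with all its actions in $E$ passes. It then recommends the action $a_0$ of the first such certificate, in a fixed order.

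### 4.3 Covering Properties

We now bound the number of specialists needed to serve all contexts. Proofs are in Appendix B. Define the *flatness radius*

$$
\omega(x,\delta)=\max\big\{0\le u\le\min(a^*(x),1-a^*(x)):\ \Delta(a^*(x)\pm u,x)\le\delta\big\}.
$$

There is no need to resolve the optimal action much more finely than this radius. The next result counts the boxes that its graph meets at the relevant resolution.

**Proposition 1.** *Suppose that $f$ is continuous, concave in the action, bounded by one, and satisfies (2) with finite $p\ge2$ and $\tau p>d$. Let $h\le w$ be dyadic. At most $h^{-d-q-o(1)}$ pairs $(J,Q)$ of shape $(w,h)$ have a context $x\in Q$ with*

$$
a^*(x)\in J\quad\text{and}\quad\omega(x,h^{\tau+q/p})<8w.
$$

For $w=h$ the trivial bound is $h^{-d-1}$. Concavity replaces the exponent $1$ of the action by $q$.

**Proposition 2.** *For every concave reward in either class, there is a set $\mathcal C\subset\mathcal S$ with $|\mathcal C|\le\varepsilon^{-\beta-o(1)}$ and the following properties. At every context, at least one and at most $C\log^2T$ members of $\mathcal C$ are awake. Each awake member recommends an action with gap at most $505\varepsilon$.*

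### 4.4 Algorithm

Give every specialist the initial weight $W_i=1$, and set $\Lambda=1+\sqrt{2\log T}$. Round $t$ proceeds as follows.

1. Normalize the weights of the specialists awake at $x_t$ to a distribution $\pi$. Let $u_i$ be their recommendations, and put $\mu=\sum_i\pi_iu_i$.
2. Draw $i\sim\pi$. If $|u_i-\mu|\ge1/L$, draw $a_t$ uniformly between $\mu$ and $u_i$. Otherwise set $a_t=(\mu+u_i)/2$.
3. Observe $y_t$, and let $Y$ be $\Lambda-y_t$ clipped to $[0,2\Lambda]$.
4. For each awake specialist $i$, set

$$
Z_i=\frac{Y\,g_i(a_t)}{\sum_j\pi_jg_j(a_t)},\qquad W_i\leftarrow W_i\,\frac{e^{-\varepsilon Z_i}}{\sum_j\pi_je^{-\varepsilon Z_j}}.
$$

Here $g_i$ is the density of $a_t$ given $i$. The reference measure is Lebesgue measure plus unit masses at the possible midpoints in step 2, of which there are at most two.

Enumerating specialists and certificates takes $T^{O(1)}$ arithmetic operations per round. The degree of this polynomial depends on $d$ and $s$.

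### 4.5 Regret Analysis

The two bounds below are proved in Appendices C and D.

**Proposition 3.** *For either class and any rule for choosing contexts, the algorithm satisfies $R_T\le T^{\frac{1+\beta}{2+\beta}+o(1)}$.*

**Proposition 4.** *Let $\tau\ge1$, and let the contexts be independent and uniform. For every algorithm and all large $T$, some concave reward in the class has $R_T\gtrsim T^{\frac{1+\beta}{2+\beta}}/\log T$.*

Substituting (1) gives our main result.

**Theorem 1.** *For concave Matérn rewards with $2\nu+d\ge2$,*

$$
R_T^*=T^{\frac{2\nu+3D}{4\nu+4D}+o(1)},\qquad D=d+\max\Big\{0,1-\frac4{2\nu+d}\Big\}.
$$

*For concave Hölder rewards with $s\ge1$,*

$$
R_T^*=T^{\frac{s+D}{2s+D}+o(1)},\qquad D=d+\max\Big\{0,1-\frac2s\Big\}.
$$

*The exponents are the same for adversarial and for independent uniform contexts.*

## 5 THE VALUE OF CONCAVITY

To measure the gain, we need a lower bound for the unconstrained problem. The following one uses a standard hidden-bump argument in the style of Scarlett et al. (2017), and we do not claim it as new. Appendix D includes a proof.

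**Proposition 5.** *If concavity is dropped from either class, the minimax regret is at least $cT^{(\tau+d+1)/(2\tau+d+1)}$ for all large $T$.*

This exponent equals $(1+\beta_0)/(2+\beta_0)$ with $\beta_0=(d+1)/\tau$. Since $q<1$, we have $\beta<\beta_0$. Hence any guarantee that holds over the whole RKHS ball is polynomially worse than Proposition 3. The table lists some exponents for Matérn kernels.

| $d$ | $\nu$ | No concavity (lower bound) | Concavity, generic reduction (upper bound) | Concavity, Theorem 1 (exact) | $D$ |
|---|---|---|---|---|---|
| 1 | 1/2 | 0.750 | 0.700 | 0.667 | 1 |
| 1 | 3/2 | 0.667 | 0.643 | 0.600 | 1 |
| 1 | 5/2 | 0.625 | 0.611 | 0.587 | 4/3 |
| 3 | 5/2 | 0.667 | 0.654 | 0.646 | 7/2 |

## 6 Discussion

In the frequentist Matérn model, concavity improves the exponent of the worst-case regret. It removes the action dimension entirely when $2\le2\nu+d\le4$, and removes the fraction $4/(2\nu+d)$ of it when $2\nu+d>4$. This answers the question of Li and Laber (2026) for these kernels. It does not conflict with their expectation for a fixed spline prior, since our hard instances vary with the horizon.

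The results have limits. The upper bound carries a subpolynomial factor, and the algorithm is polynomial but not practical. The Gaussian kernel is not covered. Our proof also uses the ordering of scalar actions, and the exact exponent for vector actions remains open.

---

# Supplementary Material

## A Proof of Lemma 1

We suppress $x$ from the notation.

(i) If the index $100$ is admissible, then $f(a_0)>f(a_{100})$, so concavity gives $a^*<a_{100}\le a_0+101w$. If it is inadmissible, then $a^*\le1<a_0+101w$. The other side is symmetric.

We also have $f(a_0)-f(a_{\pm2})\le5\varepsilon$ and $|a_0-a_{\pm2}|\ge w$. If $a^*\ge a_0$, concavity gives

$$
\Delta(a_0)\le\frac{f(a_0)-f(a_{-2})}{a_0-a_{-2}}\,(a^*-a_0)\le505\varepsilon .
$$

If $a^*<a_0$, use $a_2$ in place of $a_{-2}$.

(ii) Since $\Delta$ is convex and at most $2$, the interval $S$ contains $a^*+(\varepsilon/2)([0,1]-a^*)$. Thus $|S|\ge\varepsilon/2$. Choose a dyadic $w$ with $6w\le|S|<12w$. Then $S$ contains five consecutive dyadic intervals of length $w$. Let $J(x)$ be the middle one.

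For any certificate on $J(x)$, the actions $a_0,a_{\pm2}$ lie in $S$, which gives the first condition. An admissible $a_{\pm100}$ is at distance at least $88w$ from $a^*$. By convexity its gap is at least $88\varepsilon/12>7\varepsilon$, which gives the second condition. ∎

## B Proofs for Covering Properties

### B.1 Key results from the literature

**Fact 1** (Wongkew, 1993). Divide a cube in $\mathbb R^d$ into $n^d$ congruent closed subcubes. The zero set of a nonzero polynomial of degree at most $r$ meets at most $C_{d,r}\,n^{d-1}$ of them.

This follows from Wongkew's bound $C_{d,r}\,u$ on the volume of the $u$-neighbourhood of the zero set within a unit ball, for $u\le1$.

**Fact 2** (Awerbuch and Kleinberg, 2008). Let $k$ be the dimension of the space of polynomials in $x$ of degree at most $r$. Every finite set $U\subset\mathbb R^d$ has a subset $U_0$ with $|U_0|\le k$ such that $|P(x)|\le\sum_{z\in U_0}|P(z)|$ for all $x\in U$ and all such $P$.

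To obtain $U_0$, choose a basis of maximal volume among the evaluation functionals at points of $U$, and apply Cramer's rule.

### B.2 Active intervals

The radius $\omega(x,\delta)$ is nondecreasing in $\delta$. For $B\ge1$ and $\delta\le2$, convexity of $\Delta$ gives

$$
\omega(x,B\delta)\le B\,\omega(x,\delta),\qquad \omega(x,\delta)\ge\tfrac\delta2\min(a^*(x),1-a^*(x)). \tag{4}
$$

A dyadic interval $J$ of length $w$ is *$\delta$-active at $x$* if $a^*(x)\in J$ and $4w\le\omega(x,\delta)<8w$. A pair $(J,Q)$ is $\delta$-active if this holds for some $x\in Q$. Define

$$
M(\delta,w,\ell)=\ell^{\,d-1}\,\#\{\delta\text{-active pairs of shape }(w,\ell)\}.
$$

Call $J$ *interior* if its distance from $\{0,1\}$ is at least $17w$. At most $34$ intervals of each length are not interior, and they contribute $O(1/\ell)$ to $M$.

For interior $J$, take any test actions $a_0\in J$ and $a_\pm\in J\pm17w$. Then $16w\le|a_\pm-a_0|\le18w$. Put

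$$
F_\pm(x)=f(a_0,x)-f(a_\pm,x),\qquad H(x)=\frac{F_+(x)}{a_+-a_0}+\frac{F_-(x)}{a_0-a_-}.
$$

The quantity $H$ is the increase in the slope of $\Delta$ from $[a_-,a_0]$ to $[a_0,a_+]$. In particular, $H\ge0$ at every context.

**Lemma 2.** *Let $J$ be interior, with any choice of test actions.*

*(i) If $J$ is $\delta$-active at $x$, then $\min F_\pm(x)\ge-\delta/4$ and $\max F_\pm(x)\ge7\delta/4$.*

*(ii) Suppose that*

$$
\min F_\pm(x)\ge-\delta/2,\qquad\max F_\pm(x)\ge3\delta/2. \tag{5}
$$

*Then $H(x)\ge\delta/(20w)$. For fixed $x,\delta,w$, at most $C$ intervals $J$ admit test actions satisfying (5).*

*Proof.* (i) Write $\omega=\omega(x,\delta)$. Since $|a_0-a^*|\le w\le\omega/4$, we have $\Delta(a_0)\le\delta/4$. This gives the first inequality.

The radius $\omega<8w$ is smaller than the distance from $a^*$ to the boundary, so $\Delta=\delta$ at one of $a^*\pm\omega$. The test action on that side is at distance at least $16w>2\omega$ from $a^*$. Its gap is therefore at least $2\delta$, which gives the second inequality.

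(ii) Suppose that $F_+\ge3\delta/2$. The slope of $\Delta$ is at most $\delta/(32w)$ on $[a_-,a_0]$ and at least $\delta/(12w)$ on $[a_0,a_+]$. The difference is at least $\delta/(20w)$.

Moreover, the convex function $\Delta(a,x)-a\delta/(20w)$ is strictly smaller at $a_0$ than at $a_\pm$. Its minimizers therefore lie in $[a_-,a_+]$. So $J$ is within $18w$ of a point determined by $x,\delta,w$. The case $F_-\ge3\delta/2$ is symmetric. ∎

Set $c_0=1/(16(k+1))$, with $k$ as in Fact 2. A pair $(J,Q)$ with $J$ interior is *$\delta$-good* if $e(J',Q)\le c_0\delta$ for each $J'\in\{J,J\pm17w\}$. Otherwise it is *$\delta$-bad*.

For a good pair we use the test actions $a(J',Q)$. On $Q$, each $F_\pm$ is then within $2c_0\delta\le\delta/8$ of a polynomial, and $H$ is within $c_0\delta/(4w)$ of a polynomial. By (3),

$$
\lambda^{d-1}\,\#\{\delta\text{-bad pairs of shape }(w,\lambda)\}\lesssim\frac{\lambda^{\tau p}}{w\delta^p}. \tag{6}
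$$

### B.3 Refining contexts and refining accuracy

**Lemma 3.** *For dyadic $\ell'\le\ell\le1$,*

$$
M(\delta,w,\ell')\lesssim\frac1{\ell'}+M(\delta,w,\ell)+\frac{\ell^{\tau p}}{w\delta^p}.
$$

*Proof.* Non-interior intervals and bad pairs of shape $(w,\ell')$ are covered by the first and third terms. Assign each remaining active pair $(J,Q')$ to the pair $(J,Q)$, where $Q\supset Q'$ is the largest dyadic cube of side at most $\ell$ for which $(J,Q)$ is good.

Let $\lambda$ be the side of $Q$. Either $\lambda=\ell$ and $(J,Q)$ is active, or $J$ and the parent of $Q$ form a bad pair. Summing (6) over dyadic sides up to $\ell$ gives

$$
\sum_{\text{distinct assigned }(J,Q)}\lambda^{d-1}\lesssim M(\delta,w,\ell)+\frac{\ell^{\tau p}}{w\delta^p}. \tag{7}
$$

Fix such a pair $(J,Q)$, and let $P_\pm$ be polynomials within $\delta/8$ of $F_\pm$ on $Q$. By Lemma 2(i), each assigned cube $Q'$ contains a point at which

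$$
\min P_\pm\ge-3\delta/8,\qquad\max P_\pm\ge13\delta/8. \tag{8}
$$

Consider the four polynomials $P_\pm+3\delta/8$ and $P_\pm-13\delta/8$, and discard any that vanish identically. By Fact 1, at most $C(\lambda/\ell')^{d-1}$ cubes $Q'$ meet one of their zero sets. The total contribution of these cubes to $M(\delta,w,\ell')$ is at most a constant times (7).

On any other assigned cube $Q'$, all four polynomials have constant sign. Hence (8) holds throughout $Q'$, and (5) holds at its center. By Lemma 2(ii), each $Q'$ arises in this way for at most $C$ intervals $J$. These pairs contribute $O(1/\ell')$. ∎

**Lemma 4.** *For $B\ge1$,*

$$
M(\delta,w',\ell)\lesssim\frac1\ell+\frac{\ell^{\tau p}}{w'\delta^p}+\sum_{\text{dyadic }w\ge w'}\min\Big\{\frac w{w'},\sqrt B\Big\}\,M(B\delta,w,\ell).
$$

*Proof.* The first two terms cover non-interior intervals and $\delta$-bad pairs. For each remaining $\delta$-active pair $(J',Q)$, choose a context $x_{J'}\in Q$ at which $J'$ is active. By monotonicity of $\omega$, some dyadic $J\supset J'$, of length $w\ge w'$, is $B\delta$-active at $x_{J'}$. Assign $(J',Q)$ to $(J,Q)$.

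Fix $(J,Q)$. Let $n$ be the number of pairs assigned to it, and put $\rho=w/w'$. We must show that $n\lesssim\min\{\rho,\sqrt B\}$. Clearly $n\le\rho$. It therefore suffices to prove $n\lesssim B/\rho$ when $\rho\ge32$.

Let $H_{J'}$ be the slope increase for the good pair $(J',Q)$. Apply Fact 2 to the set $U$ of the chosen contexts $x_{J'}$. Each $H_{J'}$ is nonnegative and within $c_0\delta/(4w')$ of a polynomial on $Q$. Together with Lemma 2, this gives

$$
\frac{\delta}{20w'}\le H_{J'}(x_{J'})\le\sum_{z\in U_0}H_{J'}(z)+(k+1)\frac{c_0\delta}{4w'}.
$$

The last term equals $\delta/(64w')$. Summing over $J'$,

$$
\frac{n\delta}{40w'}\le\sum_{z\in U_0}\sum_{J'}H_{J'}(z). \tag{9}
$$

Now fix $z\in U_0$. Since $J$ is $B\delta$-active at $z$, we have $0\le\Delta(\cdot,z)\le B\delta$ within $4w$ of $a^*(z)$. Within $2w$ of $a^*(z)$, the one-sided derivatives of $\Delta(\cdot,z)$ therefore have absolute value at most $B\delta/(2w)$. Their total increase on this range is at most $B\delta/w$.

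Because $\rho\ge32$, this range contains all the intervals $J'+[-17w',17w']$, and each point lies in at most $36$ of them. The value $H_{J'}(z)$ is at most the increase of the derivative on the corresponding interval. So the right side of (9) is at most $36kB\delta/w$, which gives $n\lesssim B/\rho$. ∎

### B.4 Proof of Proposition 1

We may assume that $h$ is small. Set

$$
b=2^{\lceil\sqrt{\log_2(1/h)}\rceil},\qquad B=b^\tau,\qquad\ell_j=hb^j,\qquad\delta_j=h^{\tau+q/p}B^j .
$$

Let $n$ be the largest index with $\ell_n\le1$. Then $n\le\sqrt{\log_2(1/h)}$ and $\ell_n>1/b$. For every $j$ we have $\ell_j^{\tau p}/\delta_j^p=h^{-q}$. Define

$$
\Phi_j(w)=\frac{w^{-q}}{\ell_j}+\frac{h^{-q}}{w}.
$$

The definition of $q$ gives $\tau(1-q)/2\le1$. Hence, for $\rho\ge1$,

$$
\min\{\rho,\sqrt B\}\le\rho^qB^{(1-q)/2}\le\rho^qb .
$$

Apply this bound to the first term of $\Phi_{j+1}$, and the bound $\min\{\rho,\sqrt B\}\le\rho$ to the second. We obtain

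$$
\min\{\rho,\sqrt B\}\,\Phi_{j+1}(\rho w')\le\Phi_j(w'). \tag{10}
$$

**Counting active pairs.** We claim that, for a large constant $C$ and all dyadic $w\ge h$,

$$
M(\delta_j,w,\ell_j)\le K_j\Phi_j(w),\qquad K_j=b\,\big(C\log(1/h)\big)^{n-j}. \tag{11}
$$

For $j=n$, counting all pairs gives $M\le1/(w\ell_n)\le b\,\Phi_n(w)$.

Suppose that (11) holds at $j+1$. Since $1/\ell_j=b/\ell_{j+1}$ and $K_{j+1}\ge b$, Lemma 3 gives

$$
M(\delta_{j+1},w,\ell_j)\lesssim\frac1{\ell_j}+K_{j+1}\Phi_{j+1}(w)+\frac{h^{-q}}w\lesssim K_{j+1}\Phi_{j+1}(w).
$$

Insert this into Lemma 4 with $\delta=\delta_j$ and $\ell=\ell_j$, and apply (10). The sum has $O(\log(1/h))$ terms, so

$$
M(\delta_j,w',\ell_j)\lesssim\log(1/h)\,K_{j+1}\Phi_j(w').
$$

The implied constant does not depend on $j$ or $h$. This proves (11).

Now $K_j\le K_0=h^{-o(1)}$, and $\Phi_j(w)\le2h^{-1-q}$ for $w\ge h$. A final application of Lemma 3, from side $\ell_j$ to side $h$, yields

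$$
\#\{\delta_j\text{-active pairs of shape }(w_0,h)\}\lesssim K_0h^{-d-q}\qquad(0\le j\le n,\ w_0\ge h). \tag{12}
$$

**Covering the graph.** Let $(J,Q)$ and $x$ be as in the proposition, so that $\omega(x,\delta_0)<8w$.

First suppose that $\omega(x,\delta_j)\ge4h$ for some $j\le n$, and take the least such $j$. Some interval $J_0$ of length $w_0\ge h$ is $\delta_j$-active at $x$. If $j=0$, then $w_0\le w$. If $j\ge1$, then (4) gives $w_0\le Bh$. In both cases $J_0$ meets at most $B+2$ dyadic intervals of length $w$, and $J$ is one of them. Summing (12) over $j$ and $w_0$ bounds the number of these pairs by $h^{-d-q-o(1)}$.

Otherwise $\omega(x,\delta_n)<4h$. We have $\delta_n=h^{q/p}\ell_n^\tau\in[h^{q/p}/B,1]$. By (4), $a^*(x)$ is within $8Bh^{1-q/p}$ of $\{0,1\}$. This leaves $O(Bh^{-q/p})$ choices of $J$ for each of the $h^{-d}$ cubes. The total is again at most $h^{-d-q-o(1)}$. ∎

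### B.5 Proof of Proposition 2

First let $p$ be finite. Let $h$ be the largest dyadic number with $h^{\tau+q/p}\le\varepsilon$. Then

$$
h^{\tau p-d}\varepsilon^{-p}\le h^{-d-q}\lesssim\varepsilon^{-\beta}. \tag{13}
$$

**Accurate pairs.** Consider a pair $(J,Q)$ of shape $(v,\lambda)$ with $v\ge\lambda$.

* If $v=\lambda$, call the pair *accurate* when $e(J,Q)\le\varepsilon/2$, and put $E=G\cap J^+$.
* If $v>\lambda$, call it *accurate* when $e(J+iv,Q)\le\varepsilon/2$ for all admissible $i$, and let $E$ consist of the actions $a(J+iv,Q)$.

By (3), the number of inaccurate pairs of a given shape is $O(\lambda^{\tau p-d}\varepsilon^{-p})$. By the pointwise bounds in Section 2.3, there are none once $\lambda\le c\varepsilon^{1/\nu}$ in the Matérn case, or $\lambda\le c\varepsilon^{1/s}$ in the Hölder case. All sides used below are therefore at least $T^{-O(1)}$.

The approximating polynomials of an accurate pair are bounded by $2$ on a cube of side $\lambda$, so their coefficients are $O(\lambda^{-r})$. For a sufficiently large $L=T^{O(1)}$, rounding these coefficients gives a specialist with $|\hat f-f|\le\varepsilon$ on $E\times Q$.

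**Construction.** Fix $x$, and take the interval $J(x)$ of length $w$ from Lemma 1(ii). Choose nested dyadic cubes $Q_\lambda\ni x$ of side $\lambda$. Let $J_\lambda\supset J(x)$ be the dyadic interval of length $\max\{w,\lambda\}$. Select the largest dyadic $\lambda\le h$ for which $(J_\lambda,Q_\lambda)$ is accurate. Let $\mathcal C$ contain one specialist for each pair selected as $x$ varies.

The set $E$ of the selected pair contains a certificate on $J(x)$. By Lemma 1(ii), its specialist is awake at $x$. By Lemma 1(i), every awake member of $\mathcal C$ recommends an action with gap at most $505\varepsilon$.

**Overlap.** For a pair of shape $(v,\lambda)$, the set $E$ lies within $100v$ of $J$. Any certificate with actions in $E$ is therefore on an interval of length at most $201v$. By Lemma 1(i), the specialist can be awake at $x$ only if $x\in Q$ and $a^*(x)$ is within $Cv$ of $J$. This allows $O(1)$ pairs of each shape, and there are $O(\log^2T)$ shapes.

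**Size.** Suppose that the selected side is $h$, and write $v=|J_h|$. The interval $S$ of Lemma 1(ii) contains both $a^*(x)$ and $J(x)$, and $|S|<12v$. Hence $J_h$ is within $12v$ of $a^*(x)$, and

$$
\omega(x,h^{\tau+q/p})\le\omega(x,\varepsilon)\le|S|/2<8v.
$$

Proposition 1, summed over $v$, shows that there are at most $h^{-d-q-o(1)}$ such pairs.

If the selected side is $\lambda<h$, then $(J_{2\lambda},Q_{2\lambda})$ is inaccurate. Each inaccurate pair accounts for at most $3\cdot2^d$ selected pairs. Since $\tau p>d$, summing over shapes gives $O(h^{\tau p-d}\varepsilon^{-p}\log T)$ pairs.

By (13), $|\mathcal C|\le\varepsilon^{-\beta-o(1)}$. This proves the Matérn case. For Hölder rewards the argument applies with every large finite $p$, using the same set $\mathcal S$ and the same overlap bound. The value of $\beta$ in (1) converges to its value at $p=\infty$, which completes the proof. ∎

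## C Proof of Proposition 3

Condition on the history and on $x_t$. Write $\Delta(a)=\Delta(a,x_t)$, and let $\bar\Delta_t$ be the conditional expectation of $\Delta(a_t)$. The first two estimates follow Bubeck et al. (2017).

**Bias.** The action $a_t$ has mean $\mu$, so $\Delta(\mu)\le\bar\Delta_t$. Convexity then gives

$$
\int\Delta\,g_i\le\frac{\Delta(\mu)+\Delta(u_i)}2\le\frac{\bar\Delta_t+\Delta(u_i)}2.
$$

Given $a_t$, clipping changes the mean of $\Lambda-y_t$ by at most $\mathbb E(|\xi_t|-\Lambda+1)_+\le1/T$. Also $\mathbb EZ_i=\int\mathbb E[Y\mid a_t=a]\,g_i(a)$. Therefore

$$
\mathbb E[Y-Z_i]\ge\frac{\bar\Delta_t-\Delta(u_i)}2-\frac2T. \tag{14}
$$

**Second moment.** Away from the atoms, $g_i(a)\le1/\max\{|a-\mu|,1/L\}$. Hence

$$
\mathbb E\sum_j\pi_jZ_j^2\le4\Lambda^2\int\frac{\sum_j\pi_jg_j^2}{\sum_j\pi_jg_j}\le4\Lambda^2\int\max_jg_j\le4\Lambda^2(4+2\log L)\lesssim\log^2T. \tag{15}
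$$

**Weights.** We have $Z_j\ge0$ and $\sum_j\pi_jZ_j=Y$. Use $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and $\log(1+z)\le z$. Whenever $i$ is awake, the change in $\log W_i$ is then at least

$$
\varepsilon(Y-Z_i)-\frac{\varepsilon^2}2\sum_j\pi_jZ_j^2 .
$$

The update preserves the total weight, so $\log W_i\le\log|\mathcal S|\lesssim\log T$ at all times.

Let $i\in\mathcal C$, and let $T_i$ be the number of rounds in which $i$ is awake. Whether $i$ is awake is determined by $x_t$. Summing over these rounds and using (14), (15) and $\Delta(u_i)\le505\varepsilon$, we obtain

$$
\mathbb E\sum_{t:\,i\text{ awake}}\bar\Delta_t\lesssim\frac{\log T}\varepsilon+\varepsilon\log^2T\;\mathbb ET_i .
$$

By Proposition 2, every round has an awake member of $\mathcal C$, and $\sum_{i\in\mathcal C}T_i\lesssim T\log^2T$. Since $\bar\Delta_t\ge0$, summing over $\mathcal C$ gives

$$
R_T\lesssim\frac{|\mathcal C|\log T}{\varepsilon}+T\varepsilon\log^4T\le T^{\frac{1+\beta}{2+\beta}+o(1)}.\qquad\blacksquare
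$$

## D Lower Bound Proofs

We use a standard consequence of interpolation. Suppose that $\lambda\le1$ and that all derivatives of $g$ of each order $j\le r$ have $L^p$ norm $O(A\lambda^{-j})$. Then the norm of $g$ in the class is $O(A\lambda^{-s})$.

### D.1 Proof of Proposition 4

For a small dyadic $h$, set

$$
\varepsilon=h^{\tau+q/p},\qquad\kappa=\varepsilon/h^2,\qquad\ell=h^q .
$$

We construct a concave background $f_0$ with maximizer $m(x)$, and $N\asymp h^{-d-q}$ points $z_i=(\bar a_i,\bar x_i)$ on the graph of $m$.

**Background for $\tau>2$.** Let $\varphi:\mathbb R\to[1/8,7/8]$ be smooth and $1$-periodic, with $\varphi(u)=u$ on $[1/4,3/4]$. Writing $x^{(1)}$ for the first coordinate of $x$, put

$$
m(x)=\varphi(x^{(1)}/\ell),\qquad f_0(a,x)=-\kappa\,(a-m(x))^2 .
$$

The norm of $f_0$ is of order at most $\kappa\ell^{-s}=h^{\tau-2-q\tau}=1$.

The points $z_i$ are all triples $(\bar a,\ \ell(n+\bar a),\ x')$ such that $\bar a\in h\mathbb Z\cap[1/3,2/3]$, $n$ is an integer with $0\le n<\lfloor1/\ell\rfloor$, and $x'$ is the center of a dyadic cube of side $h$ in $[0,1]^{d-1}$.

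**Background for $1\le\tau\le2$.** Here $q=0$ and $\ell=1$. Convolve $4|u|$ with an even smooth probability density that is supported in $[-3,3]$ and equals $1/4$ on $[-1,1]$. The result $\chi$ is even and convex, has $\chi''=2$ on $[-1,1]$, and equals $4|u|$ for $|u|\ge3$. Put

$$
\chi_\lambda(a)=\lambda\chi\big((a-\tfrac12)/\lambda\big),\qquad f_0=-(\varepsilon/h)\chi_h,\qquad m\equiv\tfrac12 .
$$

The difference $\chi_\lambda-\chi_{2\lambda}$ is a fixed bump in the action, rescaled to height and width of order $\lambda$. Its norm is $O(\lambda^{1+1/p-s})=O(\lambda^{1-\tau})$. Telescoping over dyadic $\lambda\in[h,1]$ shows that $f_0$ has norm $O(\log(1/h))$.

The points $z_i$ are $(1/2,\bar x_i)$, where $\bar x_i$ ranges over the centers of the dyadic cubes of side $h$.

**Perturbations.** In both cases, the open cubes of side $h$ centered at the $z_i$ are disjoint. Let $\psi(u,v)$ be smooth, supported in $(-1/2,1/2)^{1+d}$, and equal to its first argument $u$ on $[-1/4,1/4]^{1+d}$. For $\sigma\in\{-1,1\}^N$, put

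$$
f_\sigma(z)=f_0(z)+c\,\varepsilon\sum_i\sigma_i\,\psi\big((z-z_i)/h\big).
$$

On the support of each bump, $\partial_a^2f_0=-2\kappa$, and the bump changes this by $O(c\kappa)$. So $f_\sigma$ is concave in the action for a small constant $c\le1/4$. The sum of the bumps has norm of order at most

$$
\varepsilon h^{-s}(Nh^{d+1})^{1/p}\asymp\varepsilon h^{-\tau-q/p}=1 .
$$

Thus the rewards $\theta f_\sigma$ belong to the class for some $\theta\asymp1/\log(1/h)$ with $\theta\le1$.

Let $X_i$ be the set of contexts within $\ell h/8$ of $\bar x_i$ in the first coordinate and within $h/4$ in the others. These sets are disjoint and have equal volumes, with total volume of order one.

For $x\in X_i$ we have $|m(x)-\bar a_i|\le h/8$. For $|a-\bar a_i|\le h/4$, the function $f_\sigma(a,x)$ equals

$$
-\kappa(a-m(x))^2+c\,\varepsilon\sigma_i(a-\bar a_i)/h
$$

plus a term that does not depend on $a$. By concavity, its global maximizer is $m(x)+c\sigma_ih/2$. Every action with $\sigma_i(a-m(x))\le0$ has gap at least $c^2\varepsilon/4$ under $f_\sigma$.

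**Testing.** Let $\mathbb P_\sigma$ be the law of the history under the reward $\theta f_\sigma$. Let $\sigma^i$ be $\sigma$ with its $i$th sign reversed. Each observation lies in the support of at most one bump, so the chain rule gives

$$
\sum_i\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma^i})\lesssim T\varepsilon^2 .
$$

Choose $h$ so that $T\varepsilon^2/N$ lies between two sufficiently small positive constants. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i})$ over $i$ and $\sigma$ is at most $1/2$.

The context $x_t$ is independent of the past. Given $x_t\in X_i$, the probabilities of choosing the wrong side of $m(x_t)$ under $\sigma$ and under $\sigma^i$ sum to at least $1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^i})$. Averaging over $\sigma$ and summing over $i$ and $t$ gives $R_T\gtrsim\theta\varepsilon T$ for some $\sigma$.

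Finally, $N\asymp\varepsilon^{-\beta}$ implies $\varepsilon\asymp T^{-1/(2+\beta)}$ and $\theta\asymp1/\log T$. ∎

### D.2 Proof of Proposition 5

Let $h\le1/4$ be dyadic and set $\varepsilon=h^\tau$. For each dyadic cube $Q$ of side $h$, choose a dyadic interval $J_Q$ of length $h$, uniformly and independently. Place inside $J_Q\times Q$ a rescaled copy of a fixed smooth nonnegative bump, equal to $c\varepsilon$ on the concentric cube of half the side. The sum has norm $O(c\varepsilon h^{-s+1/p})=O(c)$, so it lies in the class for small $c$.

Use uniform contexts. Fix $Q$ and the choices for all other cubes. Let $\mathbb P_J$ be the law of the history when $J_Q=J$, and let $\mathbb P_0$ be the law when $Q$ has no bump. The cube $Q$ is visited $Th^d$ times in expectation, so

$$
\sum_J\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_J)\lesssim\varepsilon^2Th^d.
$$

Choose $h$ so that $\varepsilon^2Th^{d+1}$ lies between two sufficiently small positive constants. Then the average of $\mathrm{TV}(\mathbb P_0,\mathbb P_J)$ over the $1/h$ intervals is at most $1/4$.

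Given any $x_t\in Q$, the action lies in the interior of $J_Q$ with average probability at most $h+1/4\le1/2$. A miss costs at least $c\varepsilon$ on a constant fraction of $Q$. Hence the average regret is at least of order $\varepsilon T\asymp T^{(\tau+d+1)/(2\tau+d+1)}$. ∎
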